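# The Minimum Number of Transmissions for Consistent Parameter Estimation Over Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many packets a dense sensor network must send for a vector parameter to be estimated consistently. Sensors are deployed uniformly at random in a $d$-dimensional cube. Each takes one linear measurement of a bounded parameter in Gaussian noise of fixed known variance, through an observation matrix that is analytic in its location. Only packets are charged: silent slots and feedback are free, and the estimator knows who sent each packet and when. We prove that the minimum is exactly the secant rank of the model, the least $K$ for which sums of $K$ scaled regressors fill an open set. A threshold policy without feedback and a closed-form estimator attain it. With one packet fewer, every policy fails, however large the network. For periodic bandlimited fields with frequencies in $\{-W,\dots,W\}^d$, $W\ge2$, the minimum is the Nyquist count divided by $d+1$, rounded up. With $N$ sensors the error is of order $(\log N)^{-1/4}$, and under an additional dimension condition this order is optimal at the minimum packet count.**

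***Index Terms*—Wireless sensor networks, event-based communication, ordered transmissions, sub-Nyquist sampling, secant varieties.**

## I. Introduction

A wireless sensor spends much of its energy on transmission, and the cost of a packet depends little on its payload. Estimation under controlled communication therefore seeks accurate estimates from few packets. Each sensor inspects its measurement before deciding to send it, so the estimator also learns from the sensors that stay silent.

For linear Gaussian models, You *et al.* [1] analyzed a deterministic threshold scheduler. Han *et al.* [2] introduced a stochastic scheduler with a closed-form maximum likelihood estimator and optimized it under a transmission rate constraint. Related censoring methods appear in [3], [4]. These works reduce the *fraction* of measurements sent, while the number of packets still grows with the data. The authors of [2] close by proposing that temporal and spatial scheduling be combined across a network. This raises a basic question: if all such coordination is allowed, how few packets suffice for consistency?

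The closest earlier results concern detection. Blum and Sadler [5] let sensors transmit in order of informativeness, which can be arranged with back-off timers [6]. Braca *et al.* [7] showed that one ordered transmission can give consistent binary detection. Hadar and Shayevitz [8] estimated correlations from the index of an extreme sample. In field estimation, dense deployment can compensate for low sensor precision [9], and derivative samples lower the required sampling density [10]. To our knowledge, the number of raw measurements that must be transmitted to identify a general vector parameter has not been determined.

One might expect $n$ unknowns to require $n$ scalar measurements. We show that a packet can also reveal a *gradient* through the location of its sender, although no sensor measures one. We then show that no policy can save more packets than this mechanism does. For the analytic Gaussian model of Section II, the main contributions are as follows.

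1) We give a collision-free policy that sends at most $K^*$ packets, where $K^*$ is the secant rank of the model. Its closed-form estimator has error of order $(\log N)^{-1/4}$ in probability.
2) We prove a strong converse. For a uniformly distributed parameter, the probability of sending fewer than $K^*$ packets and achieving error at most $\delta$ is $O(\delta^{1/4})$. The bound is uniform over network sizes and over all randomized, interactive policies.
3) When sums of $K^*-1$ scaled regressors have codimension at least two, we prove that no policy with $K^*$ packets improves the order $(\log N)^{-1/4}$.
4) Using known results on secant varieties, we evaluate $K^*$ for bandlimited, polynomial and bilinear models.

Section II states the problem. Section III presents the policy and the estimator, and Section IV proves the lower bounds. Examples and concluding remarks follow in Sections V and VI.

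*Notations:* $|\cdot|$ is the Euclidean norm and $\mathbb S^{m-1}$ is the unit sphere in $\mathbb R^m$. The standard Gaussian density is $\phi$, and $\bar\Phi$ is the scalar Gaussian tail probability. For symmetric matrices or matrix-valued measures, $A\ge B$ means that $A-B$ is positive semidefinite. The subdifferential and distributional Hessian of $g$ are $\partial g$ and $D^2g$, and $DF$ is the Jacobian of $F$. The positive constants $c,C$ may change from line to line. They never depend on $N$, $\theta$ or the policy.

## II. Problem Statement

Sensor $k$ is located at $t_k\in[0,1]^d$, $d\ge1$, and observes

$$x_k=H(t_k)^\top\theta+\nu_k,\qquad 1\le k\le N. \tag{1}$$

Here $\theta\in\Theta:=[-1,1]^n$ is unknown, and the $\nu_k\in\mathbb R^m$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I_m)$ with known $\sigma>0$. Any known positive definite covariance reduces to this case by whitening. The locations are i.i.d. uniform, independent of the noise, and known to the estimator.

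*Assumption 1:* The map $H:[0,1]^d\to\mathbb R^{n\times m}$ is real analytic on a neighborhood of the cube, and the columns of the matrices $H(t)$ together span $\mathbb R^n$.

A *scheduling policy* runs for an arbitrary finite number of slots. In each slot it selects a sensor that has not yet transmitted and a Borel set. The sensor sends $x_k$ if $x_k$ lies in the set, and otherwise stays silent. Both selections may depend measurably on all locations, on an independent public random seed, and on all earlier packets and silences. A silent sensor may be selected again.

The estimate $\hat\theta_N$ is any measurable function of the locations, the seed and the complete record of the slots. We denote the number of packets by $M$.

This class contains the schedulers of [1], [2] and ordered transmissions, and it allows unlimited feedback and overhearing. Private randomization, simultaneous decisions and payloads computed from $x_k$ can all be simulated within it.

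A sequence of policies and estimators is *consistent* if $\hat\theta_N\to\theta$ in probability for every $\theta\in\Theta$. Define the cone of scaled regressors and its sums by

$$\mathcal C:=\{H(t)w:\ t\in[0,1]^d,\ w\in\mathbb R^m\},\qquad \mathcal C_K:=\{p_1+\dots+p_K:\ p_i\in\mathcal C\},$$

with $\mathcal C_0:=\{0\}$. The *secant rank* is

$$K^*:=\min\{K:\ \mathcal C_K\text{ has nonempty interior in }\mathbb R^n\}. \tag{2}$$

Since $\dim\mathcal C_K\le K(m+d)$, we have $n/(m+d)\le K^*\le n$. We address the following questions.

1) Can $\theta$ be estimated consistently from $K^*$ packets?
2) Can any policy do so with fewer?
3) How fast can the error decay at the minimum packet count?

## III. Scheduling Policy and Closed-Form Estimator

Consider first a noiseless scalar field, and lower a steep paraboloid onto it. Let the sensor at the first point of contact transmit. Its packet gives the value of the field there. Its location gives the gradient, because the two surfaces are tangent. We now turn this observation into a policy for (1).

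Let $r:=d+m-1$. For a smooth chart $z\mapsto(t_i(z),w_i(z))$ of $(0,1)^d\times\mathbb S^{m-1}$, write

$$a_i(z):=H(t_i(z))w_i(z),\qquad A_i(z):=[a_i(z),\ \partial_1a_i(z),\dots,\partial_ra_i(z)].$$

*Lemma 1:* There are $K^*$ charts, defined on a closed ball $\mathbb B\subset\mathbb R^r$ centered at $0$, such that

$$\sum_{i=1}^{K^*}A_i(z_i)A_i(z_i)^\top\ge c\mathbf I_n\qquad\text{for all }z_1,\dots,z_{K^*}\in\mathbb B. \tag{3}$$

*Proof:* The smooth map $(t_i,w_i)_{i\le K^*}\mapsto\sum_iH(t_i)w_i$ has an image of positive measure. By Sard's theorem, its differential is surjective somewhere. By continuity, we may take every $t_i$ interior and every $w_i$ nonzero. Rescaling $w_i$ does not change the range of the differential, so take $|w_i|=1$. For charts centered at these points, the range is spanned by the columns of the $A_i(0)$. Continuity gives (3) on a small ball. ■

Fix these charts and put

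$$f_i(z):=a_i(z)^\top\theta-\frac\kappa2|z|^2.$$

Choose $\kappa$ so large that, for all $i$ and all $\theta\in\Theta$, we have $\nabla^2f_i\le-\mathbf I_r$ on $\mathbb B$ and $z^\top\nabla f_i(z)<0$ on its boundary. Then $f_i$ has a unique maximizer $z_i^\circ$, which is interior. Writing $f_i^\circ$ for the maximum, we have on $\mathbb B$

$$\tfrac12|z-z_i^\circ|^2\le f_i^\circ-f_i(z)\le C|z-z_i^\circ|^2,\qquad|\nabla f_i(z)|\le C|z-z_i^\circ|. \tag{4}$$

Let $b_N>0$ solve $N\bar\Phi(b_N)=b_N^{r/2}$. Then $b_N\sim\sqrt{2\log N}$.

---

**Algorithm 1:** Tangency Scheduling

**Initialization:** Using the public seed, sensor $k$ draws a uniform label $i\in\{1,\dots,K^*\}$ and a uniform $w_k\in\mathbb S^{m-1}$. It *contends* in group $i$ if $(t_k,w_k)$ lies in chart $i$. With $z_k\in\mathbb B$ its coordinate in that chart, its score is

$$s_k:=w_k^\top x_k-\frac\kappa2|z_k|^2.$$

**For each group $i$:** Lower a level through $N,\ N-1/N,\dots,-N,\ -\infty$. At each level, poll the contenders in index order. The first whose score reaches the level transmits, and the group stops. Denote its data by $(z_i^*,w_i^*,x_i^*)$.

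**Output:** If some group has no contender, output $0$. Otherwise output

$$\hat\theta_N=\Big[\sum_iA_i(z_i^*)A_i(z_i^*)^\top\Big]^{-1}\sum_iA_i(z_i^*)u_i,\qquad u_i:=\begin{bmatrix}w_i^{*\top}x_i^*-\sigma b_N\\ \kappa z_i^*\end{bmatrix}. \tag{5}$$

---

The descending level acts as a back-off timer. No feedback from the estimator is used. A contender only has to sense that its group has transmitted.

*Theorem 1:* Under Assumption 1, Algorithm 1 sends at most $K^*$ packets and

$$\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\Pr\big\{|\hat\theta_N-\theta|>R(\log N)^{-1/4}\big\}=0.$$

The proof is in the Appendix.

*Remark 1:* The logarithmic rate reflects the fixed noise level. Suppose instead that $|\nu_k|\le\varepsilon\le1$ for all $k$, that all scores lie in $[-N,N]$, and that the contenders of each group form an $h$-net of $\mathbb B$. Then $f_i(z_i^*)\ge f_i^\circ-Ch^2-2\varepsilon-1/N$. By (3) and (4), the estimator (5) with $b_N$ replaced by $0$ has error at most $C(h+\sqrt{\varepsilon+1/N})$.

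*Remark 2:* The stochastic scheduler of [2] cannot be consistent with a bounded expected number of packets. Let $\alpha$ be a sensor's probability of silence and $\Omega\le\sigma^2\mathbf I_m$ the covariance of its measurement given silence. By [2, Proposition 1], its Fisher information is $\sigma^{-2}H(\mathbf I_m-\alpha\Omega/\sigma^2)H^\top$. For that scheduler $\alpha^2\le\det(\Omega/\sigma^2)$, so $\Omega/\sigma^2\ge\alpha^2\mathbf I_m$. The information is therefore at most $3(1-\alpha)\sigma^{-2}HH^\top$. The total is $O(\mathbb E[M])$, and the van Trees inequality [11] keeps the error away from zero.

## IV. Lower Bounds for All Scheduling Policies

The argument of Remark 2 does not extend to general policies, because one packet can carry unbounded Fisher information as $N\to\infty$. We instead approximate an arbitrary policy by a tree of half-space tests, and show that the cells of such a tree are mostly long.

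We call a set or map *definable* if it is globally subanalytic [12]. This class contains the semialgebraic sets and the graphs of analytic maps on closed cubes, and it is closed under Boolean operations and projections. Thus $\mathcal C_K$ is definable, and $\dim\mathcal C_K\le n-1$ for $K<K^*$.

*Lemma 2:* Let $Z\subset\mathbb R^q$ be definable with $\dim Z<q$. There is a convex $L$-Lipschitz function $g:\mathbb R^q\to\mathbb R$ such that $\partial g(p)$ contains a segment of length one for every $p\in Z$. One constant $L\ge1$ serves for all members of a definable family of such sets.

This lemma handles the singular points of $\mathcal C_K$, which an adaptive policy could approach. It is a uniform, definable counterpart of Zajíček's description of the nondifferentiability sets of convex functions [13]. We use it only as a tool and prove it in the Appendix.

A *test tree* is a finite binary tree in which each internal node $v$ asks whether $a_v^\top\theta\ge\beta_v$, for some unit vector $a_v\in\mathcal C$. Each leaf $l$ carries an estimate $\hat\theta_l$. A positive answer has *margin* $\mu$ if $a_v^\top\theta\ge\beta_v+\mu$.

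*Lemma 3:* Fix a test tree and a cube $Q$ of side $\rho$. Let $E$ be the set of $\theta\in Q$ that reach a leaf $l$ after at most $K$ positive answers and satisfy $|\theta-\hat\theta_l|\le\delta$.

1) If $\dim\mathcal C_K\le n-1$, then $\operatorname{vol}E\le C(\delta/\rho)\operatorname{vol}Q$.
2) If $\dim\mathcal C_{K-1}\le n-2$ and $0<\mu\le\rho$, then the part of $E$ on which all positive answers have margin $\mu$ has volume at most $C(\delta/\sqrt{\rho\mu})\operatorname{vol}Q$.

*Proof:* We consider only leaves with at most $K$ positive answers. Let $E_l$ be the part of the set in question that reaches $l$. It is convex and has diameter at most $2\delta$. For a segment $S$ of length $s$, projecting along $S$ gives

$$\operatorname{vol}(E_l+S)\ge\frac{s}{2\delta}\operatorname{vol}E_l. \tag{6}$$

We move the cells apart by a monotone displacement, as in displacement interpolation [14].

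1) Take $g$ from Lemma 2 for $Z=\mathcal C_K$. For $\varepsilon>0$, put

$$p_l:=\sum_v\varepsilon^{\operatorname{depth}(v)}a_v\in\mathcal C_K,$$

where the sum is over the nodes answered positively on the path to $l$. Choose a unit segment in $\partial g(p_l)$. Along a sequence $\varepsilon\to0$, these finitely many segments converge to unit segments $S_l$ in the ball of radius $L$.

Suppose the paths to $l$ and $l'$ split at $v$, with $l$ on the positive side. Then $p_l-p_{l'}=\varepsilon^{\operatorname{depth}(v)}(a_v+O(\varepsilon))$. Monotonicity of $\partial g$ gives, in the limit,

$$a_v^\top(\xi-\xi')\ge0\qquad\text{for }\xi\in S_l,\ \xi'\in S_{l'}. \tag{7}$$

Also $a_v^\top(\theta-\theta')>0$ for $\theta\in E_l$ and $\theta'\in E_{l'}$. Hence the sets $E_l+\rho S_l$ are pairwise disjoint. They lie in a cube of side $(1+2L)\rho$, and summing (6) proves the claim.

2) The single leaf with no positive answer contributes at most $(2\delta/\rho)\operatorname{vol}Q$. Group the other leaves by their first positive node.

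Consider a group whose first positive node has normal $a$. The projection of $\mathcal C_{K-1}$ onto $a^\perp$ has dimension less than $n-1$. Lemma 2 applies to it within $a^\perp$, with $L$ independent of $a$. Repeat the construction above using the projected normals of the later positive nodes. This gives unit segments $S_l\subset a^\perp$ in the ball of radius $L$, and (7) holds within the group. Put

$$\tau:=\frac{\sqrt{\mu/\rho}}{L},\qquad\tilde E_l:=E_l+\rho(a+\tau S_l).$$

These sets are disjoint within each group.

Now take $l,l'$ in different groups, with normals $a,a'$. Their paths split at the earlier of the two first positive nodes, say that of $l$. The margin gives $a^\top(\theta-\theta')>\mu$ for $\theta\in E_l$ and $\theta'\in E_{l'}$. For $\xi\in S_l\subset a^\perp$ and $\xi'\in S_{l'}\subset a'^\perp$,

$$a^\top(a+\tau\xi-a'-\tau\xi')=\tfrac12|a-a'|^2-\tau(a-a')^\top\xi'\ge-\tfrac12\tau^2L^2=-\frac{\mu}{2\rho}.$$

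So all the $\tilde E_l$ are disjoint. They lie in a cube of side $5\rho$. Summing (6) with $s=\rho\tau$ completes the proof. ■

The transmission sets of a policy need not be convex. The next lemma shows that, on a small cube, Gaussian noise nevertheless makes the policy behave like a test tree. Its proof is in the Appendix.

*Lemma 4:* Fix $0\le K\le n$, the locations, the seed, a policy and an estimator. Let $\theta$ be uniform on a cube $Q\subset\Theta$ of side $\rho$, where $\rho\le c\eta$ and $0<\eta<1/2$. The network can be coupled with a random test tree, independent of $\theta$, so that the following statements hold.

1) Outside an event of probability at most $C(\sqrt\eta+\rho/\eta)$, if $M\le K$, then $\theta$ reaches a leaf $l$ after at most $K$ positive answers and $\hat\theta_l=\hat\theta_N$.
2) For $N\ge2$, outside a further event of probability at most $C\eta+1/N$, these positive answers have margin $c\eta/\sqrt{\log N}$.

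We can now prove the converse.

*Theorem 2:* Let Assumption 1 hold and let $\theta$ be uniform on $\Theta$. There is a constant $C$, depending only on $H$ and $\sigma$, such that for every $N$, all sensor locations, every policy, every estimator and every $\delta>0$,

$$\Pr\{M<K^*,\ |\hat\theta_N-\theta|\le\delta\}\le C\delta^{1/4}. \tag{8}$$

*Proof:* It suffices to consider small $\delta$. Partition $\Theta$ into cubes of side $\rho=2/\lceil2\delta^{-3/4}\rceil$, and let $\eta=\delta^{1/2}$. Condition on the seed and on the cube containing $\theta$. Apply Lemma 4 with $K=K^*-1$, and then apply part 1) of Lemma 3 conditionally on the tree. The probability in (8) is at most

$$C\Big(\sqrt\eta+\frac\rho\eta+\frac\delta\rho\Big)\le C\delta^{1/4}.\qquad■$$

*Corollary 1:* Under Assumption 1, consistent estimation with at most $K$ packets is possible if and only if $K\ge K^*$. Moreover, for $\theta$ uniform on $\Theta$, every consistent sequence satisfies $\Pr\{M\ge K^*\}\to1$, and hence $\liminf_N\mathbb E[M]\ge K^*$.

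*Proof:* Sufficiency is Theorem 1. For a consistent sequence, dominated convergence gives $\Pr\{|\hat\theta_N-\theta|\le\delta\}\to1$. Then (8) gives $\limsup_N\Pr\{M<K^*\}\le C\delta^{1/4}$ for every $\delta>0$. ■

*Theorem 3:* Let Assumption 1 hold and suppose that $\dim\mathcal C_{K^*-1}\le n-2$. Let $\theta$ be uniform on $\Theta$ and let $\delta_N=o((\log N)^{-1/4})$. Then every sequence of policies and estimators satisfies

$$\Pr\{M\le K^*,\ |\hat\theta_N-\theta|\le\delta_N\}\to0.$$

*Proof:* Fix $\eta$, and partition $\Theta$ into cubes of a fixed side $\rho\le c\eta$. Use both parts of Lemma 4 with $K=K^*$, and part 2) of Lemma 3 with $\mu=c\eta/\sqrt{\log N}$. For large $N$ the probability is at most

$$C\Big(\sqrt\eta+\frac\rho\eta+\frac1N+\frac{\delta_N(\log N)^{1/4}}{\sqrt{\rho\eta}}\Big).$$

Let $N\to\infty$, then $\rho\to0$, and then $\eta\to0$. ■

## V. Examples

In this section $m=1$, so a packet contains one scalar measurement. By Sard's theorem and the submersion theorem, $K^*$ is the least $K$ for which the Jacobian of $\sum_{i\le K}H(t_i)w_i$ has rank $n$ somewhere. This is the criterion of Terracini's lemma. In the examples below the minors of this Jacobian are entire functions, so they vanish on a real open set only if they vanish identically. Dimension formulas for complex secant varieties therefore apply.

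### A. Bandlimited Fields

Let $H(t)^\top\theta$ be a real trigonometric polynomial with frequencies in $\{-W,\dots,W\}^d$. Sampling at preassigned locations needs $n=(2W+1)^d$ values, even without noise.

The associated variety is the Segre–Veronese embedding of $(\mathbb P^1)^d$ of multidegree $(2W,\dots,2W)$. For $W\ge2$, all its secant varieties have the expected dimension [15], that is, $\dim\mathcal C_K=\min\{K(d+1),n\}$. The minimum number of packets is therefore

$$K^*=\left\lceil\frac{(2W+1)^d}{d+1}\right\rceil.$$

Theorem 3 applies unless $n\equiv1\pmod{d+1}$. For example, a planar field with $W=4$ has 81 unknown coefficients. It can be estimated consistently from 27 transmitted samples, and no policy does so from 26.

### B. Polynomial Fields

Let $H(t)$ list the $n=\binom{p+d}{d}$ monomials of total degree at most $p$. The Alexander–Hirschowitz theorem [16] gives $K^*=\lceil n/(d+1)\rceil$, with the following exceptions.

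- For $p=2$, we have $K^*=d+1$.
- For $(d,p)=(2,4),(3,4),(4,4),(4,3)$, we have $K^*=\lceil n/(d+1)\rceil+1$.

Thus a planar quartic has 15 coefficients but needs six packets rather than five. By Theorem 2, no amount of feedback saves the extra packet.

### C. Bilinear Measurements

Let $\theta$ be an arbitrary $p\times p$ matrix with entries in $[-1,1]$. Let the sensor at $t=(t',t'')\in[0,1]^{2p}$ measure $t'^\top\theta\,t''$ in noise. The elements of $\mathcal C_K$ have rank at most $K$, and matrix multiplication is a submersion at invertible factors. Hence $K^*=p$, and the $n=p^2$ unknowns need exactly $\sqrt n$ packets. No low-rank assumption on $\theta$ is made.

## VI. Concluding Remarks

For analytic linear Gaussian models with free silence and feedback, the least number of packets that permits consistent estimation equals the secant rank. Local timers and one linear solve attain it, and arbitrary interaction cannot lower it.

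The result counts packets and does not charge for delay or listening. At a fixed noise level the convergence is logarithmic, and the offset in (5) relies on the known Gaussian tail. We have not determined the optimal rate when $\dim\mathcal C_{K^*-1}=n-1$, or how the rate improves for budgets above $K^*$.

## Appendix

*Proof of Theorem 1:* Fix a group, drop its index, and write $b=b_N$. All bounds are uniform in $\theta$. Independently of the others, each sensor contends in this group with a subprobability density on $\mathbb B$ that is bounded above and below by positive constants. Its score is $f(z_k)+\sigma\zeta_k$, where $\zeta_k$ is standard Gaussian and independent of $z_k$. Define

$$U_k:=\frac b\sigma(s_k-f^\circ-\sigma b)=b(\zeta_k-b)-\frac b\sigma\big(f^\circ-f(z_k)\big).$$

We use two standard tail estimates. For fixed $u$, we have $\bar\Phi(b+u/b)/\bar\Phi(b)\to e^{-u}$. For $b^2\ge2$ and $u\ge-b/2$, we have $\bar\Phi(b+u)\le3\bar\Phi(b)e^{-bu}$.

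Fix $T>0$. By (4), for large $N$ a given sensor contends with $|z_k-z^\circ|\le b^{-1/2}$ and $U_k\ge-T$ with probability at least

$$c\,b^{-r/2}\,\bar\Phi\big(b+(C-T)/b\big)\ge c\,e^T/N.$$

So the probability that no contender has $U_k\ge-T$ is at most $\exp(-ce^T)$.

Next fix $u\in\mathbb R$ and $R\ge0$. For large $N$, the expected number of contenders with $U_k\ge u$ and $|z_k-z^\circ|\ge Rb^{-1/2}$ is at most

$$CN\int_{|z|\ge Rb^{-1/2}}\bar\Phi\Big(b+\frac ub+\frac{|z|^2}{2\sigma}\Big)\mathrm dz\le Ce^{-u}\int_{|z|\ge R}e^{-|z|^2/(2\sigma)}\,\mathrm dz. \tag{9}$$

Taking $R=0$ and combining the two bounds shows that $\max_kU_k=O_P(1)$. With probability tending to one, the maximal score lies in $[-N,N]$ and the sender's score is within $1/N$ of it. Hence the sender also has $U_k=O_P(1)$. Applying (9) with $u=-T$ and then letting $R$ grow, we find that its score $s^*$ and coordinate $z^*$ satisfy

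$$s^*-f^\circ-\sigma b=O_P(b^{-1}),\qquad|z^*-z^\circ|=O_P(b^{-1/2}).$$

By (4), for each group,

$$A_i(z_i^*)^\top\theta-u_i=\begin{bmatrix}f_i(z_i^*)+\sigma b-s_i^*\\ \nabla f_i(z_i^*)\end{bmatrix}=O_P(b^{-1/2}).$$

The theorem follows from (3) and (5). ■

*Proof of Lemma 4:* Let $\theta_0$ be the center of $Q$. Given $\theta$, the variables $y_k:=(x_k-H(t_k)^\top\theta_0)/\sigma$ are independent with laws $\mathcal N(h_k,\mathbf I_m)$, where

$$h_k:=H(t_k)^\top(\theta-\theta_0)/\sigma,\qquad|h_k|\le C\rho.$$

Divide the run into stages, each ending with a packet or with the last slot. Only the first $K+1$ stages matter.

*Step 1 (Poisson representation).* Fix the history at the start of a stage. It determines the slots $j$ that will follow as long as silence continues. Slot $j$ has a sensor $k(j)$, a set $R_j$ of values of $y_{k(j)}$ compatible with that sensor's earlier silences, and a transmission set $T_j\subset R_j$.

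Order the pairs $(j,y)$ with $y\in T_j$ first by $j$ and then by the first coordinate $y^{(1)}$. Let $G_\theta(j,y)$ be the $\mathcal N(h_{k(j)},\mathbf I_m)$-measure of

$$R_j\setminus\{\tilde y\in T_j:\ \tilde y^{(1)}<y^{(1)}\},$$

and put

$$\lambda_\theta(j,y):=\frac{\phi(y-h_{k(j)})}{G_\theta(j,y)}.$$

For each sensor, $G_\theta$ decreases continuously from $1$ as the run proceeds, and the integral of $\lambda_\theta$ over that sensor's scanned pairs equals $-\log G_\theta$. The history is a product event, so the unsent measurements remain independent given $\theta$ and the history. It follows that the next packet has the law of the first point of a Poisson process with intensity $\lambda_\theta$. If there is no point, there is no further packet.

Take independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_{K+1}$ of triples $(j,y,u)\in\mathbb N\times\mathbb R^m\times(0,\infty)$, independent of $\theta$. We realize stage $i$ by firing at the first point of $\Pi_i$ with $u\le\lambda_\theta(j,y)$.

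*Step 2 (truncation).* Abort the run if some sensor's value of $G_{\theta_0}$ falls to $\eta$. Given the history, the abort position does not depend on $\theta$. The total variation bound for Gaussian shifts gives

$$|G_\theta-G_{\theta_0}|\le C\rho\le\eta/2.$$

An abort therefore requires a total integrated intensity of at least $\log(1/(2\eta))$. Given the past, the intensity integrated over one stage is stochastically dominated by a unit exponential variable. Markov's inequality for the exponential of half the total gives

$$\Pr\{\text{abort}\}\le2^{K+1}\sqrt{2\eta}.$$

*Step 3 (linearization).* Define a second run with the same Poisson processes and the same abort rule, but with intensity

$$\lambda^\circ_\theta(j,y):=\frac{\phi(y)\exp(y^\top h_{k(j)})}{G_{\theta_0}(j,y)}.$$

Before an abort,

$$\frac{\lambda_\theta}{\lambda_\theta^\circ}=e^{-|h_{k(j)}|^2/2}\,\frac{G_{\theta_0}}{G_\theta}=1+O(\rho/\eta).$$

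Suppose the runs agree at the start of a stage, and consider the first point below $\max(\lambda_\theta,\lambda_\theta^\circ)$. Given its position, its height is uniform. It therefore lies below both intensities with probability $1-O(\rho/\eta)$. Thus the two runs differ with probability at most $C\rho/\eta$.

*Step 4 (the tree).* In the second run, the condition $u\le\lambda_\theta^\circ(j,y)$ reads

$$\sigma^{-1}\big(H(t_{k(j)})y\big)^\top(\theta-\theta_0)\ge\log\frac{uG_{\theta_0}(j,y)}{\phi(y)}. \tag{10}$$

This is a half-space test with normal in $\mathcal C$. Since $\sup_{\theta\in Q}\lambda_\theta^\circ\le\phi(y)e^{C\rho|y|}/\eta$ is integrable, each stage almost surely involves only finitely many such tests.

Hence $\Pi_1,\dots,\Pi_{K+1}$ determine a finite tree, in which each positive answer corresponds to a packet. Resolve the tests with zero normal, whose answers do not depend on $\theta$, and normalize the others. A leaf at which the policy has finished determines the complete record, and we attach the resulting estimate. We attach arbitrary estimates to the remaining leaves. This proves 1).

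At each firing of the second run, the slack in (10) equals $\log(\lambda_\theta^\circ/u)$, which is a unit exponential variable. All slacks therefore exceed $\eta$ except with probability at most $(K+1)\eta$. In the true network, $\max_k|y_k|\le C\sqrt{\log N}$ except with probability at most $1/N$. Outside these events, and when the runs agree, dividing each slack by the length of its normal proves 2). ■

*Proof of Lemma 2:* Throughout, "uniformly" means with constants bounded over any definable family. We use the following published facts.

**(F1)** Definable families admit $C^2$ cell decomposition, definable choice, and uniform bounds on their numbers of connected components [12]. In particular, definable maps are $C^2$ outside a definable set of lower dimension.

**(F2)** A definable subset of $\mathbb R^{q+1}$ of dimension at most $q$ is covered, uniformly, by finitely many graphs of definable Lipschitz functions of $q$ variables, in suitable orthonormal coordinates [17], [18]. The formula $\inf_{y'}\{f(y')+\operatorname{Lip}(f)|y-y'|\}$ extends each function definably to $\mathbb R^q$.

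**(F3)** Suppose $\nabla f$ has locally bounded variation on $\mathbb R^q$. Then $D^2f$ does not charge sets of zero $(q-1)$-dimensional measure. Its restriction to a $C^1$ hypersurface $Y$, with unit normal $\omega$ and area measure $\mathrm dS_Y$, is $(\nabla f^+-\nabla f^-)\omega^\top\mathrm dS_Y$, where $\nabla f^\pm$ are the one-sided traces [19]. By symmetry, this equals $J\omega\omega^\top\mathrm dS_Y$ with $|J|=|\nabla f^+-\nabla f^-|$. If $f$ is convex, then $J=\operatorname{diam}\partial f$ almost everywhere on $Y$ [20].

Let $(\mathrm A_q)$ denote the lemma in $\mathbb R^q$. We prove it together with the following statement.

$(\mathrm B_q)$: For every definable $U\subset\mathbb R^q$ and definable $F:U\to[-1,1]^k$, there is, uniformly, a convex Lipschitz function $g$ on $\mathbb R^q$ with

$$D^2g\ge(DF^\top DF)^{1/2}\,\mathbf 1_U\,\mathrm dy.$$

The statement $(\mathrm B_0)$ is empty. For $(\mathrm A_1)$, the set $Z$ is uniformly finite, and $g(p)=\sum_{z\in Z}|p-z|$ works.

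*Step 1: $(\mathrm A_q)$ and $(\mathrm B_{q-1})$ imply $(\mathrm B_q)$.* We may restrict $U$ to the set where $|DF|\le R$, treating $R$ as a further parameter of the family. The Lipschitz bound is then independent of $R$, and a subsequential limit as $R\to\infty$ gives the full statement.

Convex functions can be added, so we may split $U$ into finitely many cells and ignore those of lower dimension or on which $DF=0$. After permuting indices, we may assume the following.

- The set $U$ is open and $F$ is $C^1$ on it.
- Lines parallel to the first axis meet $U$ in intervals.
- The entry $\partial_1F_1$ is nonzero and has the largest absolute value among the entries of $DF$.

We first control $\nabla F_1$. For $s\in[-1,1]$, apply $(\mathrm A_q)$ and (F3) to the hypersurface $Y_s:=\{y\in U:F_1(y)=s\}$. This gives uniformly Lipschitz convex functions $g_s$ with $g_s(0)=0$ and $D^2g_s\ge\omega\omega^\top\mathrm dS_{Y_s}$. The admissible pairs $(s,g_s)$ form a Borel set with nonempty compact sections, so $g_s$ can be chosen measurably in $s$. By the coarea formula, $\bar g:=\int_{-1}^1g_s\,\mathrm ds$ satisfies

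$$D^2\bar g\ge B_1\mathbf 1_U\,\mathrm dy,\qquad B_1:=\frac{\nabla F_1\nabla F_1^\top}{|\nabla F_1|}. \tag{11}$$

For the other directions we use a selection argument of the kind found in Yomdin–Gromov parametrization [21]. Write $y=(y_1,y')$, let $U'$ be the projection of $U$ onto the $y'$ coordinates, and write $F(y)=\tilde F(F_1(y),y')$. Then $|\partial_s\tilde F_i|\le1$, and the gradients $\nabla'\tilde F_i$ with respect to $y'$ are bounded.

For each $i$ and $y'$, there are $q-1$ values $s_{ij}(y')$ such that every $\nabla'\tilde F_i(s,y')$ is a combination of the vectors $\nabla'\tilde F_i(s_{ij}(y'),y')$ with coefficients in $[-2,2]$. Indeed, choose among these gradients a basis of their span whose volume is at least half the supremum, and apply Cramer's rule. By (F1), the $s_{ij}$ can be taken definable.

Put $\chi_{ij}(y'):=\tilde F_i(s_{ij}(y'),y')$. Let $F'$ be the map on $U'$ that lists all the $s_{ij}$ and $\chi_{ij}$. Its components lie in $[-1,1]$. Almost everywhere,

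$$\nabla'\tilde F_i(s_{ij},y')=\nabla\chi_{ij}-\partial_s\tilde F_i(s_{ij},y')\,\nabla s_{ij}.$$

The chain rule therefore gives, for every $e=(e_1,e')\in\mathbb R^q$,

$$|DF\,e|\le C\big(|\nabla F_1^\top e|+|DF'e'|\big)=C\big(|B_1e|+|B_2e|\big), \tag{12}$$

where $B_2:=\operatorname{diag}\big(0,(DF'^\top DF')^{1/2}\big)$.

The vector $B_2e$ has zero first coordinate. The vector $B_1e$ is parallel to $\nabla F_1$, so its first coordinate has absolute value at least $|B_1e|/\sqrt q$. Hence $|B_1e|+|B_2e|\le C|(B_1+B_2)e|$, and (12) yields $DF^\top DF\le C^2(B_1+B_2)^2$. The matrix square root is operator monotone, so

$$(DF^\top DF)^{1/2}\le C(B_1+B_2).$$

Let $g'$ be given by $(\mathrm B_{q-1})$ for $F'$. By (11), the function $g(y):=C(\bar g(y)+g'(y'))$ proves $(\mathrm B_q)$.

*Step 2: $(\mathrm A_q)$ and $(\mathrm B_q)$ imply $(\mathrm A_{q+1})$.* Let $f:\mathbb R^q\to\mathbb R$ be definable and Lipschitz. We claim that there is, uniformly, a convex Lipschitz function $\psi$ such that $\psi+f$ and $\psi-f$ are convex. By scaling, assume $\operatorname{Lip}(f)\le1$.

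By (F1), $f$ is $C^2$ outside a closed definable set $Y$ with $\dim Y<q$. Also by (F1), the bounded map $\nabla f$ has uniformly bounded variation on almost all coordinate lines, so it has locally bounded variation. By (F3),

$$D^2f=\nabla^2f\,\mathrm dy+J\omega\omega^\top\mathrm dS_Y,\qquad|J|\le2.$$

Let $g_B$ be given by $(\mathrm B_q)$ for $F=\nabla f$, and let $g_A$ be given by $(\mathrm A_q)$ for $Y$. Since $(X^2)^{1/2}\ge\pm X$ for every symmetric matrix $X$, the function $\psi:=g_B+2g_A$ satisfies $D^2\psi\ge\pm D^2f$. This proves the claim.

Now the function

$$(y,z)\mapsto|z-f(y)|+\psi(y)=\max\{z+(\psi-f)(y),\ -z+(\psi+f)(y)\}$$

is convex and Lipschitz on $\mathbb R^{q+1}$. At every point of the graph of $f$, its one-sided derivatives in $z$ differ by $2$, so its subdifferential has diameter at least $2$. Summing such functions over the graphs in (F2) proves $(\mathrm A_{q+1})$. ■
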